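# A short proof of strong consistency of the k-nearest neighbor classifier for spatially dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a single elementary proof of the consistency and strong consistency theorems of Younso, Kanaya and Azhari for the k-nearest neighbor rule on a mixing random field. It rests on one variance bound and on the monotonicity of counts, and uses no blocking, coupling, covering by cones or exponential inequality. It also shows that the hypotheses of their consistency theorem already imply strong consistency, with mixing needed only between pairs of sites.

**Keywords** Bayes risk · random field · k-nearest neighbor rule · pairwise mixing · strong consistency

**Mathematics Subject Classification (2010)** 62H11 · 62G08 · 62G20

## 1 Introduction

Labeled observations collected over a region, such as the pixels of a satellite image or the plots of a field trial, are seldom independent. It is therefore natural to ask whether the k-nearest neighbor rule still attains the Bayes risk on such data. For independent samples, the classical references are [11], [3], [4] and [5]. For mixing sequences, [9] and [12] study the consistency of local averaging estimates, and [7] studies the distance to the k-th neighbor. For random fields, [1] treats a kernel-weighted variant of the rule under smoothness assumptions.

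The closest work is that of Younso, Kanaya and Azhari [13], who prove consistency of the ordinary rule under α-mixing and strong consistency under β-mixing. For the latter they cut the lattice into blocks and replace the blocks by independent copies using Berbee's lemma. They then bound the influence of each block by a cone-covering lemma and apply McDiarmid's inequality. We know of no other proof of their theorem.

Our aim is to show that all four steps can be dropped. The number of observations in a ball increases with both the ball and the sampling region. It is thus enough to control this number on a sparse grid of balls and regions, and on such a grid the normalized variances are summable.

The ingredients are old. Combining a sparse subsequence with monotonicity is the classical route to the strong law, best known from Etemadi [6]. His ideas were applied to local averaging with independent data in [8], and elementary strong laws were applied to kernel regression under mixing in [12]. Deriving Bayes risk consistency from pointwise convergence follows Devroye [3]. The comparison of the k neighbors with a ball of prescribed mass appears in [4], [5, Theorem 11.1] and [13]. What we add is the observation that a grid in the mass of the ball and the sides of the region together settles the spatial problem.

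We work in the setting of [13]. Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be random elements of $\mathbb R^d\times\{0,1\}$, each distributed as $Z=(X,Y)$. Throughout, the law $\mu$ of $X$ has a density $f$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. For $\mathbf n=(n_1,\dots,n_N)\in(\mathbb N^*)^N$, the data are observed on
$$\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\},$$
which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. The notation $\mathbf n\to\infty$ means $\min_l n_l\to\infty$, with no restriction on the ratios of the sides.

Given an integer $k=k(\mathbf n)$ between $1$ and $\hat{\mathbf n}$, let $K_{\mathbf n}(x)\subset\mathcal I_{\mathbf n}$ consist of the $k$ sites with the smallest Euclidean distances $\|X_{\mathbf i}-x\|$. Ties may be broken in any measurable way. The k-nearest neighbor rule is
$$g_{\mathbf n}(x)=\mathbb 1_{\{\eta_{\mathbf n}(x)>1/2\}},\qquad\text{where}\quad \eta_{\mathbf n}(x)=\frac1k\sum_{\mathbf i\in K_{\mathbf n}(x)}Y_{\mathbf i}.$$
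Both theorems of [13] assume that
$$k/\hat{\mathbf n}\to0\quad\text{and}\quad k/\sqrt{\hat{\mathbf n}}\to\infty\qquad\text{as }\mathbf n\to\infty.\tag{1}$$
The risk of a fixed classifier $g$ is
$$L(g)=\mathbb P\{g(X)\ne Y\}=\int\big(\eta+(1-2\eta)g\big)\,d\mu.\tag{2}$$
Its minimum $L^*$ is attained at $g^*=\mathbb 1_{\{\eta>1/2\}}$. Put $L_{\mathbf n}=L(g_{\mathbf n})$, a function of the data. Consistency means $\mathbb EL_{\mathbf n}\to L^*$, and strong consistency means $L_{\mathbf n}\to L^*$ with probability one.

## 2 Mixing conditions

For two σ-algebras $\mathcal A$ and $\mathcal A'$, let
$$\alpha(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A,\,A'\in\mathcal A'}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|,\qquad \beta(\mathcal A,\mathcal A')=\mathbb E\sup_{A\in\mathcal A}|\mathbb P(A\mid\mathcal A')-\mathbb P(A)|.$$
The coefficients $\alpha(t)$ and $\beta(t)$ of [13] are the suprema of these quantities over the σ-algebras generated by the field on two finite sets of sites at distance at least $t$. Integrating $\mathbb P(A\mid\mathcal A')-\mathbb P(A)$ over $A'$ shows that $\alpha(t)\le\beta(t)$.

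We need only single sites, as in the 2-α-mixing condition of [2]. Our assumption is that, for some $C<\infty$ and $\theta>N$,
$$\alpha\big(\sigma(Z_{\mathbf i}),\sigma(Z_{\mathbf j})\big)\le C\,(1+\|\mathbf i-\mathbf j\|)^{-\theta}\qquad\text{for all }\mathbf i,\mathbf j\in\mathbb Z^N.\tag{3}$$
The left side is at most $\min\{1,\alpha(\|\mathbf i-\mathbf j\|)\}$. Hence (3) holds whenever $\alpha(t)=O(t^{-\theta})$ or $\beta(t)=O(t^{-\theta})$ with $\theta>N$.

## 3 Preliminary lemmas and main results

Write $S_{x,r}$ for the closed ball with center $x$ and radius $r$. Apart from basic integration theory, the only result we quote is Lebesgue's differentiation theorem [10, Theorem 7.7], which is also used in [13].

**Lemma 1** *If $h$ is Lebesgue integrable on $\mathbb R^d$, then for Lebesgue-almost every $x$ the average of $h$ over $S_{x,r}$ tends to $h(x)$ as $r\downarrow0$.*

The second lemma is a strong law for shrinking sets. It is proved in Section 4.

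**Lemma 2** *Assume (1) and (3). Let $B_a$, $0<a<1$, be Borel subsets of $\mathbb R^d\times\{0,1\}$ that increase with $a$. Suppose that $\mathbb P(Z\in B_a)\le a$ for all $a$, and that $\mathbb P(Z\in B_a)/a\to c$ as $a\downarrow0$. Put*
$$T(\mathbf n,a)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1_{\{Z_{\mathbf i}\in B_a\}}.$$
*Then $T(\mathbf n,k/\hat{\mathbf n})/k\to c$ with probability one as $\mathbf n\to\infty$.*

**Theorem 1** *Assume (1) and (3). Then, as $\mathbf n\to\infty$,*
$$L_{\mathbf n}\to L^*\ \text{ with probability one},\qquad\text{and}\qquad\mathbb EL_{\mathbf n}\to L^*.$$

By Section 2, this contains both theorems of [13]. Their Theorem 1 asserts consistency under (1) and $\alpha(t)=O(t^{-\theta})$ with $\theta>N$. Their Theorem 2 asserts strong consistency under (1) and $\beta(t)=O(t^{-\theta})$ with $\theta>N$. It further requires strict stationarity and block sizes $p=p(\mathbf n)$ such that
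$$\frac{\hat{\mathbf n}}{p^N\log\hat{\mathbf n}}\to\infty\qquad\text{and}\qquad\sum_{\mathbf n}k^{-1}\hat{\mathbf n}\,\beta(p)<\infty.$$
Theorem 1 above shows that β-mixing, strict stationarity and both conditions on $p$ are unnecessary.

## 4 Proofs

Below, $C$ denotes constants that do not depend on $\mathbf n$, $a$ or the sites. By (1), we may restrict attention to those $\mathbf n$ for which $k<\hat{\mathbf n}$.

**Proof of Lemma 2** Fix an integer $M>6$ so large that $\theta'=(1-6/M)\theta>N$. Put $R(\mathbf n,a)=T(\mathbf n,a)/(\hat{\mathbf n}a)$, so that $\mathbb ER(\mathbf n,a)=\mathbb P(Z\in B_a)/a$.

*Step 1: the variance.* The covariance of $\mathbb 1_{\{Z_{\mathbf i}\in B_a\}}$ and $\mathbb 1_{\{Z_{\mathbf j}\in B_a\}}$ is a difference of two numbers in $[0,a]$. By (3), its absolute value is therefore at most
$$\min\{a,\ C(1+\|\mathbf i-\mathbf j\|)^{-\theta}\}\le C\,a^{6/M}(1+\|\mathbf i-\mathbf j\|)^{-\theta'}.$$
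Since $\theta'>N$, summing over $\mathbf i,\mathbf j\in\mathcal I_{\mathbf n}$ gives $\operatorname{var}T(\mathbf n,a)\le C\hat{\mathbf n}a^{6/M}$. Hence, whenever $\hat{\mathbf n}a^2\ge1$,
$$\operatorname{var}R(\mathbf n,a)\le\frac{Ca^{6/M}}{\hat{\mathbf n}a^2}\le\frac{Ca^{6/M}}{(\hat{\mathbf n}a^2)^{2/M}}=C\Big(\frac a{\hat{\mathbf n}}\Big)^{2/M}.\tag{4}$$

*Step 2: the grid.* Let $G$ be the set of pairs $(\mathbf n,a)$ with $0<a<1$ and $\hat{\mathbf n}a^2\ge1$ such that
$$1/a=j_0^M,\quad n_1=j_1^M,\ \dots,\ n_N=j_N^M$$
for some positive integers $j_0,\dots,j_N$. By (4),
$$\mathbb E\sum_{(\mathbf n,a)\in G}\big(R(\mathbf n,a)-\mathbb ER(\mathbf n,a)\big)^2\le C\sum_{j_0,\dots,j_N\ge1}(j_0j_1\cdots j_N)^{-2}<\infty.$$
So the sum over $G$ is finite with probability one. Fix an outcome for which it is finite. Then, for each $\epsilon>0$, only finitely many points of $G$ satisfy $|R-\mathbb ER|>\epsilon$.

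*Step 3: monotonicity.* Now let $\mathbf n$ be arbitrary and take $a=k/\hat{\mathbf n}$. Round each of $1/a,n_1,\dots,n_N$ down and up to the nearest $M$-th powers of integers. This gives $a^-\le a\le a^+$ and, coordinatewise, $\mathbf n^-\le\mathbf n\le\mathbf n^+$. Since $T$ is nondecreasing in every argument,
$$T(\mathbf n^-,a^-)\le T(\mathbf n,a)\le T(\mathbf n^+,a^+).\tag{5}$$
As $\mathbf n\to\infty$, all the numbers being rounded tend to infinity; in particular, $a^+<1$ eventually. Because $(j+1)^M/j^M\to1$, we have $a^\pm/a\to1$ and $\hat{\mathbf n}^\pm/\hat{\mathbf n}\to1$. Thus, by (1),
$$a^\pm\to0,\qquad \hat{\mathbf n}^\pm a^\pm\sim k,\qquad \hat{\mathbf n}^\pm(a^\pm)^2\sim k^2/\hat{\mathbf n}\to\infty.$$
The pairs $(\mathbf n^\pm,a^\pm)$ therefore eventually lie in $G$ and outside any given finite subset of it. Since $\mathbb ER(\mathbf n^\pm,a^\pm)\to c$, Step 2 gives $R(\mathbf n^\pm,a^\pm)\to c$, that is, $T(\mathbf n^\pm,a^\pm)/k\to c$. The lemma now follows from (5). □

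**Proof of Theorem 1** Apply Lemma 1 to $f$ and to $\eta f$, and note that $f>0$ $\mu$-almost everywhere. For $\mu$-almost every $x$, we find that $\mu(S_{x,r})>0$ for all $r>0$ and that
$$\frac1{\mu(S_{x,r})}\int_{S_{x,r}}\eta\,d\mu\to\eta(x)\qquad\text{as }r\downarrow0.\tag{6}$$
Fix such an $x$. Since $\mu$ has a density, $r\mapsto\mu(S_{x,r})$ increases continuously from $0$ to $1$. For $0<a<1$, let $\rho(a)$ be the least radius with $\mu(S_{x,\rho(a)})=a$. Then $\rho$ is increasing, and $\rho(a)\to0$ as $a\downarrow0$ because every ball around $x$ has positive mass. Put
$$J_{\mathbf n}=\{\mathbf i\in\mathcal I_{\mathbf n}:\ \|X_{\mathbf i}-x\|\le\rho(k/\hat{\mathbf n})\}.$$
Lemma 2 applies to $B_a=S_{x,\rho(a)}\times\{0,1\}$ with $c=1$. By (6), it also applies to $B_a=S_{x,\rho(a)}\times\{1\}$ with $c=\eta(x)$. Hence, with probability one,
$$\frac{\operatorname{card}J_{\mathbf n}}k\to1\qquad\text{and}\qquad\frac1k\sum_{\mathbf i\in J_{\mathbf n}}Y_{\mathbf i}\to\eta(x).\tag{7}$$

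One of the sets $J_{\mathbf n}$ and $K_{\mathbf n}(x)$ contains the other. Indeed, if some selected neighbor lies outside the ball, then every observation in the ball is strictly closer to $x$ and is selected too. As $0\le Y_{\mathbf i}\le1$, it follows that
$$\Big|\eta_{\mathbf n}(x)-\frac1k\sum_{\mathbf i\in J_{\mathbf n}}Y_{\mathbf i}\Big|\le\Big|\frac{\operatorname{card}J_{\mathbf n}}k-1\Big|.$$
By (7), $\eta_{\mathbf n}(x)\to\eta(x)$ with probability one.

This holds for $\mu$-almost every $x$, and $\eta_{\mathbf n}(x)$ is jointly measurable in $x$ and the data. By Fubini's theorem, with probability one, $\eta_{\mathbf n}\to\eta$ $\mu$-almost everywhere. Wherever $g_{\mathbf n}\ne g^*$, the number $1/2$ lies between $\eta_{\mathbf n}$ and $\eta$. So (2) and bounded convergence, applied along any sequence $\mathbf n\to\infty$, give
$$0\le L_{\mathbf n}-L^*=\int|2\eta-1|\,\mathbb 1_{\{g_{\mathbf n}\ne g^*\}}\,d\mu\le2\int|\eta_{\mathbf n}-\eta|\,d\mu\to0$$
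on that same event of probability one. Since $0\le L_{\mathbf n}\le1$, bounded convergence also yields $\mathbb EL_{\mathbf n}\to L^*$. □
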